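# Order Two Suffices: Estimation Contracts for Sparse Moment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimation contract is a condition on the inliers under which an outlier-robust estimator is guaranteed to be accurate. Carlone proved such contracts for moment relaxations of linear estimation problems over semi-algebraic domains. They assume certifiable anti-concentration, require relaxations of order at least three, and bound the error by a multiple of the radius of the domain. He asked for guarantees at order two, and in particular for the sparse relaxations used in practice. We provide them for the same measurement model and every inlier rate $\alpha>0$. It suffices to have enough inliers whose matrices are drawn from a law with $\mathbb P(A^{\mathsf T}v=0)=0$ for all $v\ne0$. No certifiability, moment or density assumption is needed, and the condition cannot be weakened. For every $\alpha>1/2$, the sparse order-2 relaxation of least trimmed squares has error proportional to the noise. For every $\alpha$, a sequence of order-2 relaxations reaches such an error with the optimal list size $\lfloor1/\alpha\rfloor$. For Gaussian designs and fixed $\alpha$, the number of measurements needed is polynomial in the dimension. The main tools are two sum-of-squares proofs of anti-concentration that have degree four at every accuracy.

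## 1 Introduction

Many tasks in robotics and vision require recovering a rotation, a pose or a shape from measurements, of which only some can be trusted. After a suitable parametrization, the trustworthy measurements (the *inliers*) often satisfy

$$y_i=A_i^{\mathsf T}x^\circ+\epsilon_i,\qquad \|\epsilon_i\|\le\bar c,\qquad x^\circ\in\mathbb X\subseteq\{x\in\mathbb R^d:\|x\|\le M_x\}.\tag{1}$$

Here $A_i\in\mathbb R^{d\times d_y}$ and $\mathbb X$ is a basic semi-algebraic set. There are $n$ measurements. A fraction $\alpha$ of them are inliers, and an adversary chooses the remaining pairs $(y_i,A_i)$.

**Outlier-robust estimation.** Write $r_i(x)=\|y_i-A_i^{\mathsf T}x\|$. Least trimmed squares, maximum consensus and truncated least squares are the problems

$$\min\sum_i\omega_ir_i(x)^2\quad\text{subject to }\sum_i\omega_i=\alpha n,\tag{LTS}$$

$$\max\sum_i\omega_i,\tag{MC}$$

$$\min\sum_i\big(\omega_ir_i(x)^2+(1-\omega_i)\bar c^2\big).\tag{TLS}$$

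As in [1], each is posed over $x\in\mathbb X$ and $\omega\in\{0,1\}^n$ with $\omega_ir_i(x)^2\le\bar c^2$. These problems involve cubic polynomials, so the lowest order of a moment relaxation is two.

**Existing contracts.** Carlone [1] assumes that the inlier matrices are certifiably anti-concentrated, with an accuracy parameter $\eta$. For $\alpha>1/2$ he bounds the error of the relaxations of (LTS) and (MC) by

$$M_x\Big(\frac{\alpha\eta}{2}+2\,\frac{1-\alpha}{\alpha}\Big),\tag{2}$$

with a similar bound for (TLS) [1, Props. 12–14]. For $\alpha<1/2$ he obtains a random list of $O(1/\alpha)$ estimates with error $\eta M_x$ [1, Thm. 15].

The relaxation order must be at least half the degree of the certificate. It is therefore at least three, and the known certificates need higher degree for smaller $\eta$. Moreover, (2) stays bounded away from zero on noiseless data. Finding contracts for order-2 relaxations, preferably sparse ones, is posed as an open problem for both outlier regimes in [1, Sec. 9].

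**Contribution.** We solve this problem for sufficiently large measurement sets.

1. The sparse order-2 relaxation certifies anti-concentration, to any accuracy, for large samples from *every* law with $\mathbb P(A^{\mathsf T}v=0)=0$ for all $v\neq0$ (Theorem 6).
2. For Gaussian and related designs, polynomially many samples suffice at any fixed accuracy (Theorem 7).
3. For $\alpha>1/2$, the bound (2) is replaced by $O(\bar c)$, with no dependence on $M_x$ (Theorem 9). For (LTS), the algorithm is that of [1], run at order two.
4. The list-decoding algorithm of [1] has a contract at order two (Proposition 11). Iterating it gives a deterministic list of $\lfloor1/\alpha\rfloor$ estimates with error $O(\bar c)$ (Theorem 12).

The first two items are the core of the paper. Earlier certificates approximate the indicator of a slab by a polynomial of high degree in the unknown. Ours are sums of squares of forms that are *bilinear* in the unknown and in the selection variables $\omega$.

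**Paper structure.** Sections 2–4 cover related work, examples and preliminaries. Section 5 states the main theorem. Sections 6 and 7 treat low and high outlier rates, and Section 8 discusses extensions and limitations. The longer proofs are in the appendices.

## 2 Related Work

**Robotics and computer vision.** Yang and Carlone [2, 3] introduced sparse order-2 relaxations for outlier-robust perception and observed that they are often tight. For rotation search, tightness is proved in [2] in the absence of noise and outliers. Peng, Fazlyab and Vidal [4] give conditions for and against tightness of a weaker relaxation of that problem. Wu, Khoo and Wang [5] recover inliers in registration by comparing Gram matrices. These guarantees are specific to one problem. The closest general results are those of [1].

**Robust statistics.** The contracts in [1] build on Klivans, Kothari and Meka [6] and on Karmalkar, Klivans and Kothari [7]. The latter paper and Raghavendra and Yau [8] introduced certifiable anti-concentration, and both use relaxations whose degree is polynomial in $1/\alpha$. The dependence on the target accuracy was improved in [9, 10], at the cost of longer lists. Bakshi et al. [11] extend the certificates beyond rotationally invariant laws, using degree logarithmic in the dimension. Certificates of moment *upper* bounds are known for subgaussian [12] and log-concave [13] laws.

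Two earlier results concern low degree. Chen, Koehler, Moitra and Yau [14] reach breakdown point $1/2$ with a degree-4 relaxation when only the responses are corrupted, at random locations. Steurer and Tiegel [15] lower the degree of proofs for clustering and moment estimation by adding variables. We add no variables, and our adversary also controls the outliers' matrices. We know of no earlier certificate of anti-concentration whose degree is independent of its accuracy. There is no conflict with the statistical query lower bound of [16], because our sample size has an exponent that grows with $1/\alpha$.

**Ideas taken from elsewhere.** Definition 5 is a penalized version of the integer program in [11]. The minimum-norm objective for list decoding is from [7, 8], its rounding is from [7], and the use of shrinking balls is from [8]. Appendix A uses exterior products in the spirit of Lovász [17]. Appendix B proves a sum-of-squares analogue of Carlson's inequality [18] by a telescoping argument of the kind used for Turán determinants.

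## 3 Motivating Problems

Two examples from [1] illustrate the model.

**Example 1 (Rotation search).** The inliers satisfy $y_i=Ra_i+\epsilon_i$ with $R\in\mathrm{SO}(p)$. This is (1) with $x^\circ=\mathrm{vec}(R)$ and $A_i^{\mathsf T}=a_i^{\mathsf T}\otimes I_p$.

**Example 2 (Point cloud registration).** The inliers satisfy $y_i=Ra_i+t+\epsilon_i$. Now $x^\circ=(\mathrm{vec}(R),t)$ and $A_i^{\mathsf T}=[\,a_i^{\mathsf T}\otimes I_p\;\;I_p\,]$.

In both examples, and in ordinary regression ($A_i=a_i$), we have

$$A_i=\mathcal A(a_i),\qquad \mathcal A\text{ affine},\qquad \mathbb E_{g\sim N(0,I_p)}\big[\mathcal A(g)\mathcal A(g)^{\mathsf T}\big]=I_d.\tag{3}$$

We use this structure only for the explicit sample bounds.

## 4 Preliminaries on Sparse Moment Relaxations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $V$ be the span of the monomials $1,\ \omega_i,\ x_l,\ \omega_ix_l$. This is the sparse basis of [3] and [1].

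**Definition 1 (Sparse pseudo-expectation).** A *sparse pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two in $\omega$ and at most two in $x$, such that

$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[f^2]\ge0\ \ (f\in V),\qquad \tilde{\mathbb E}[(\omega_i^2-\omega_i)q(x)]=0\ \ (\deg q\le2).$$

Such a functional is a positive semidefinite matrix of size $(n+1)(d+1)$ subject to linear constraints. We write $w_i=\tilde{\mathbb E}[\omega_i]$.

**Fact 2.** The Cauchy–Schwarz and triangle inequalities hold for the form $\tilde{\mathbb E}[f^{\mathsf T}g]$ on vectors with entries in $V$. For every affine vector-valued function $g(x)$,

$$0\le\tilde{\mathbb E}\|\omega_ig\|^2=\tilde{\mathbb E}\big[\omega_i\|g\|^2\big]\le\tilde{\mathbb E}\|g\|^2.$$

In particular, $0\le w_i\le1$. Affine substitutions in $x$ preserve Definition 1.

*Proof.* The form is positive semidefinite. The upper bound follows by expanding $\tilde{\mathbb E}\|(1-\omega_i)g\|^2\ge0$. Affine substitutions map $V$ into itself. ∎

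The relaxations impose

$$\tilde{\mathbb E}\|x\|^2\le M_x^2,\qquad \tilde{\mathbb E}[\omega_ir_i(x)^2]\le\bar c^2\quad(i\in[n]).\tag{4}$$

When exactly $k$ measurements are to be selected, they also impose

$$\tilde{\mathbb E}\Big[\Big(\sum_i\omega_i-k\Big)q(x)\Big]=0\qquad(\deg q\le2).\tag{5}$$

Further valid semidefinite constraints, such as those describing $\mathbb X$, can be added without affecting any proof. Our results therefore also cover the dense relaxations of [1] at every order $r\ge2$. We assume throughout that semidefinite programs are solved exactly.

## 5 Contracts at Order Two: Problem Statement and Main Result

Let $\mathcal I$ be the set of inliers and $m=|\mathcal I|=\alpha n$.

**Problem 1.** Find conditions on $\{A_i\}_{i\in\mathcal I}$ under which sparse order-2 relaxations produce an estimate, or a short list of estimates, close to $x^\circ$.

> **Theorem 3 (Order two suffices).** Let $\alpha\in(0,1]$, and let $\mathcal D$ be a law on $\mathbb R^{d\times d_y}$ such that
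> $$\mathbb P_{A\sim\mathcal D}(A^{\mathsf T}v=0)=0\quad\text{for every }v\ne0.\tag{6}$$
> There is a constant $C=C(\mathcal D,\alpha)$ with the following property. If the inlier matrices are independent draws from $\mathcal D$, then with probability at least $1-Ce^{-m/C}$ both statements below hold simultaneously for all domains, ground truths, noise vectors and outliers.
>
> (i) If $\alpha>1/2$, the sparse order-2 relaxation of (LTS) returns $\hat x$ with $\|\hat x-x^\circ\|\le C\bar c$. So does the (MC) version of Algorithm 1, which is not given $\alpha$.
>
> (ii) For every $\alpha$ and $T\ge1$, Algorithm 2, with parameters depending on $\mathcal D$ and $\alpha$, solves $O(Tn/\alpha^2)$ sparse order-2 relaxations and returns at most $\lfloor1/\alpha\rfloor$ vectors. One of them is within $C\bar c+2^{-T}M_x$ of $x^\circ$.

Condition (6) is ordinary anti-concentration [1, Def. 9] with parameter zero. In Examples 1 and 2 it holds whenever the law of $a_i$ gives no mass to any affine hyperplane. The estimates need not lie in $\mathbb X$, but moving them to a nearest point of $\mathbb X$ at most doubles the error.

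**Proposition 4 (Sharpness).** Let $\mathbb X$ be the unit ball. The following limits apply to every estimator.

(a) If (6) fails, the conclusion of Theorem 3(i) fails for some $\alpha>1/2$.

(b) The list size $\lfloor1/\alpha\rfloor$ cannot be reduced.

(c) If all $\|A_i\|\le1$ and $\bar c\le1$, a list of size $L$ has worst-case error at least $\bar c/L$.

Both statements are proved in Appendix D.

## 6 Estimation Contracts for Low Outlier Rates

### 6.1 Anti-Concentration at Order Two

For a sparse pseudo-expectation in variables $(\omega,v)$, put

$$F=\tilde{\mathbb E}\|v\|^2,\qquad X=\frac1m\sum_{i\in\mathcal I}\tilde{\mathbb E}\big[\omega_i\|v\|^2\big],\qquad Z=\frac1m\sum_{i\in\mathcal I}\tilde{\mathbb E}\big[\omega_i\|A_i^{\mathsf T}v\|^2\big].$$

**Definition 5.** The family $\{A_i\}_{i\in\mathcal I}$ is *$(\mu,\sigma)$-anti-concentrated at order two* if every sparse pseudo-expectation satisfies

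$$X\le\mu F+Z/\sigma^2.\tag{7}$$

For an actual unit vector $v$, inequality (7) says that the average of $\max\{0,1-\|A_i^{\mathsf T}v\|^2/\sigma^2\}$ is at most $\mu$. In other words, few inliers nearly annihilate $v$. The definition is deterministic and is checked by one semidefinite program: maximize $X-Z/\sigma^2$ subject to $F=1$.

> **Theorem 6 (Every anti-concentrated law is certifiable at order two).** Let $\mathcal D$ satisfy (6) and let $\mu\in(0,1)$. There are $\sigma,C>0$, depending only on $\mathcal D$ and $\mu$, such that $m$ independent draws from $\mathcal D$ are $(\mu,\sigma)$-anti-concentrated at order two with probability at least $1-Ce^{-m/C}$.

The proof is in Appendix A. It rests on the symmetry of the block $\tilde{\mathbb E}[\omega_i\omega_jvv^{\mathsf T}]$, which makes *both* $A_i^{\mathsf T}$ and $A_j^{\mathsf T}$ nearly annihilate the block when the residuals are small. An exterior-power argument finds one actual direction that is nearly in the range of many such blocks. That direction violates ordinary anti-concentration.

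The constants in Theorem 6 deteriorate quickly with $d$. A different proof, given in Appendix B, yields polynomial bounds.

> **Theorem 7 (Polynomially many measurements).** Assume (3). Let the points $a_i$, $i\in\mathcal I$, be independent, with density at most $\Lambda$ times the standard Gaussian density on $\mathbb R^p$. For $\mu,\zeta\in(0,1)$, put
> $$K=\lceil(30\Lambda/\mu)^2\rceil,\qquad N=\binom{p+K}{K}.$$
> If $m\ge24N\mu^{-1}\log(2N/\zeta)$, then with probability at least $1-\zeta$ the inlier matrices are $\big(\mu,\ \mu/(144\Lambda)\big)$-anti-concentrated at order two.

Since $N\le\min\{(p+1)^K,(K+1)^p\}$, the sample size is polynomial in $p$ for fixed $\Lambda/\mu$, and polynomial in $\Lambda/\mu$ for fixed $p$. Every bounded density with compact support satisfies the hypothesis for some $\Lambda$. For scalar Gaussian measurements, the scale $\sigma\asymp\mu$ is optimal even for actual vectors $v$.

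**Remark 8 (Adversarially selected inliers).** A subfamily containing a fraction $\kappa$ of a $(\mu,\sigma)$-anti-concentrated family is $(\mu/\kappa,\sigma)$-anti-concentrated. To see this, set the other $\omega_i$ to zero in (7). Hence Theorem 3 also holds when the adversary inspects $n$ clean samples and decides which $\alpha n$ to keep.

### 6.2 Contracts for (LTS), (MC), and (TLS)

**Algorithm 1 (Sparse order-2 estimators).** Compute a sparse pseudo-expectation satisfying (4) and (5) by one of the following rules, and return $\hat x=\tilde{\mathbb E}[x]$.

- *(LTS)* Set $k=\alpha n$ and minimize the pseudo-expected objective.
- *(MC)* Take the largest feasible $k\in\{0,\dots,n\}$ and any feasible solution for it.
- *(TLS)* Minimize the pseudo-expected objective for each $k\in\{0,\dots,n\}$, and keep the best solution.

By (5), $\hat x=\sum_i\tilde{\mathbb E}[\omega_ix]/\sum_iw_i$ when $k>0$, which is the rounding used in [1]. The first rule is thus [1, Alg. 2]. The other two differ from [1, Algs. 3–4] by the search over $k$. Neither needs $\alpha$, $\mu$ or $\sigma$.

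> **Theorem 9 (Low-outlier case: contract for Algorithm 1).** Suppose the inlier matrices are $(\mu,\sigma)$-anti-concentrated at order two. For (LTS) and (MC), put $\theta=2-1/\alpha$. For (TLS) with $\bar c>0$, put $\theta=2-1/\alpha-\gamma^\circ/(m\bar c^2)$, where $\gamma^\circ=\sum_{i\in\mathcal I}\|\epsilon_i\|^2$. If $\theta>\mu$, then
> $$\|\hat x-x^\circ\|\le\big(\tilde{\mathbb E}\|x-x^\circ\|^2\big)^{1/2}\le\frac{2\bar c}{\sigma\sqrt{\theta-\mu}}.$$

The proof is short and shows how Definition 5 is used, so we give it here.

*Proof.* Put $v=x-x^\circ$.

**(i) The relaxation selects many inliers.** Evaluation at $(\mathbf 1_{\mathcal I},x^\circ)$ is feasible for $k=m$. Hence $k\ge m$ for (LTS) and (MC). For (TLS), optimality gives $(n-k)\bar c^2\le\gamma^\circ+(n-m)\bar c^2$. In all three cases $k-(n-m)\ge\theta m$. By (5) with $q=\|v\|^2$ and Fact 2,

$$mX=kF-\sum_{j\notin\mathcal I}\tilde{\mathbb E}\big[\omega_j\|v\|^2\big]\ge\theta mF.\tag{8}$$

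**(ii) The selected inliers bound the error.** For $i\in\mathcal I$ we have $A_i^{\mathsf T}v=\epsilon_i-(y_i-A_i^{\mathsf T}x)$. The triangle inequality gives

$$\big(\tilde{\mathbb E}[\omega_i\|A_i^{\mathsf T}v\|^2]\big)^{1/2}\le\bar c\sqrt{w_i}+\big(\tilde{\mathbb E}[\omega_ir_i(x)^2]\big)^{1/2}.\tag{9}$$

Thus $Z\le4\bar c^2$ by (4). Combining (7) and (8) yields $(\theta-\mu)F\le4\bar c^2/\sigma^2$. Finally, $\|\tilde{\mathbb E}v\|^2\le F$ by Cauchy–Schwarz. ∎

**Remark 10 (Comparison with [1]).** The proofs of [1, Props. 12–14] use their hypothesis through the inequality $X\le\alpha^2\eta^2M_x^2/4$, derived in [1, App. F]. Combined with (8), that inequality gives error $\alpha\eta M_x/(2\sqrt\theta)$ whenever $\theta>0$. So the additive term in (2) can also be removed under the hypothesis and at the order used in [1].

Conversely, (4), (7) and (9) give the same inequality at order two, with

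$$\eta=\frac4\alpha\sqrt{\mu+\frac{\bar c^2}{\sigma^2M_x^2}}.$$

Fact 2 gives $\|\sum_i\tilde{\mathbb E}[\omega_iv]\|\le m\sqrt X+2(n-m)M_x$. Without the search over $k$, optimality still gives $\sum_iw_i\ge m$ for (MC) and $\sum_iw_i\ge m-\gamma^\circ/\bar c^2$ for (TLS). Dividing shows that the bounds of [1, Props. 13–14] hold with this $\eta$ for the unmodified algorithms at order two.

## 7 Estimation Contracts for High Outlier Rates

### 7.1 A Single Relaxation

The list-decoding algorithm of [7] and [1, Alg. 5] minimizes $\|w\|^2$ subject to (4) and (5) with $k=m$. For every $i$ with $w_i>0$ it forms the candidate

$$\hat x_i=\tilde{\mathbb E}[\omega_ix]/w_i.\tag{10}$$

It then draws indices independently, choosing $i$ with probability $w_i/m$.

> **Proposition 11 (High-outlier case: contract for one relaxation).** Suppose the inlier matrices are $(\mu,\sigma)$-anti-concentrated at order two. With probability at least $1-(1-\alpha/2)^J$, one of $J$ sampled candidates satisfies
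> $$\|\hat x_i-x^\circ\|^2\le\frac8\alpha\Big(\mu M_x^2+\frac{\bar c^2}{\sigma^2}\Big).$$

### 7.2 Optimal List Size and Error Proportional to the Noise

To remove $M_x$ from the bound, we solve the relaxation again in a smaller ball around each candidate. A pruning step keeps the list from growing.

For a center $z$ and radius $M$, let $\mathcal P(z,M)$ be the set of sparse pseudo-expectations that satisfy (5) with $k=m$ and, for all $i\in[n]$,

$$\tilde{\mathbb E}[\omega_ir_i(x)^2]\le\bar c^2w_i,\qquad \tilde{\mathbb E}\|x-z\|^2\le M^2,\qquad \tilde{\mathbb E}\big[\omega_i\|x-z\|^2\big]\le M^2w_i.\tag{11}$$

**Algorithm 2 (Refine and prune).** The input consists of the data, $\alpha$, $\bar c$, $\sigma$, a list size $L\ge\lfloor1/\alpha\rfloor$ and a number of rounds $T$. Set $\rho=2\bar c/\sigma$, $\mathcal L=\{0\}$ and $M=M_x$. Repeat the following steps $T$ times, then return $\mathcal L$.

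1. *Refine.* For each $z\in\mathcal L$ with $\mathcal P(z,M)\neq\emptyset$, minimize $\|w\|^2$ over $\mathcal P(z,M)$. Let $\mathcal C$ be the set of all resulting candidates (10). Put $M'=0.3M+\rho$.
2. *Prune.* Set $\mathcal L=\emptyset$ and $\lambda_i=1$ for all $i$. While some $z\in\mathcal C$ and $\tilde{\mathbb E}\in\mathcal P(z,M')$ satisfy $\sum_i\lambda_iw_i>n/(L+1)$, add $z$ to $\mathcal L$ and replace each $\lambda_i$ by $\lambda_i(1-w_i)$.
3. Replace $M$ by $M/2+3\rho$.

> **Theorem 12 (High-outlier case: contract for Algorithm 2).** Put
> $$\nu=\frac1L\Big(1-\frac1{(L+1)\alpha}\Big)>0.$$
> Suppose the inlier matrices are $(\mu,\sigma)$-anti-concentrated at order two with $\mu\le\nu/25$. Then Algorithm 2 solves $O(TL^2n)$ sparse order-2 relaxations and returns at most $L$ vectors. One of them is within $12\bar c/\sigma+2^{-T}M_x$ of $x^\circ$.

Both results are proved in Appendix C. For $L=\lceil2/\alpha\rceil$ we have $\nu\ge\alpha/6$. Theorem 7 with $\mu=\alpha/150$ therefore gives the following.

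**Corollary 13.** Consider regression, rotation search or registration with independent inlier points $a_i\sim N(0,I_p)$. With $m\ge(p+1)^{O(1/\alpha^2)}$ inliers and probability at least $0.99$, Algorithm 2 returns at most $\lceil2/\alpha\rceil$ vectors, one of which has error $O(\bar c/\alpha)+2^{-T}M_x$. The implied constants are absolute.

The new feature is the degree of the relaxation. It is four here, compared with $O(1/\alpha^4)$ in [8].

## 8 Extensions and Open Problems

**Homogeneous models.** The quaternion form of rotation search has $y_i=0$ and $\|x\|=1$. All inliers then nearly annihilate $x^\circ$, so anti-concentration can be useful only on the orthogonal complement of $x^\circ$.

Assume Definition 5 on that complement, and impose $\tilde{\mathbb E}\|x\|^2=1$. Take $v=x-(x^{\mathsf T}x^\circ)x^\circ$. Since $\|A_i^{\mathsf T}x^\circ\|\le\bar c$ for inliers, we again have $Z\le4\bar c^2$. The proof of Theorem 9 gives $F\le\delta:=4\bar c^2/(\sigma^2(\theta-\mu))$. The leading eigenvalue of $\tilde{\mathbb E}[xx^{\mathsf T}]$ is then at least $1-\delta$. If $\delta<1$, the squared sine of the angle between its eigenvector and $x^\circ$ is at most $\delta/(1-\delta)$.

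**Limitations and open problems.** Our sufficient sample sizes are far larger than those in the experiments of [1]. On a given small set, Definition 5 must be checked numerically, and we do not claim that it follows from a certificate of higher degree. We also prove accuracy of the relaxations rather than tightness.

Three questions remain. What is the smallest sample size at which Definition 5 holds? Which laws, beyond those of Theorem 7, admit polynomial bounds in high dimension? Is the search over $k$ needed for (MC) and (TLS) to reach error $O(\bar c)$?

## 9 Conclusions

Given enough inliers, outlier-robust linear estimation does not need relaxations beyond order two. Under ordinary anti-concentration, the sparse order-2 relaxation attains the optimal breakdown point with error proportional to the noise. A sequence of such relaxations attains the optimal list size.

## References

[1] L. Carlone. Estimation contracts for outlier-robust geometric perception. *Foundations and Trends in Robotics* 11(2–3):90–224, 2023. Numbering follows arXiv:2208.10521.

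[2] H. Yang, L. Carlone. A quaternion-based certifiably optimal solution to the Wahba problem with outliers. arXiv:1905.12536.

[3] H. Yang, L. Carlone. Certifiably optimal outlier-robust geometric perception: Semidefinite relaxations and scalable global optimization. arXiv:2109.03349.

[4] L. Peng, M. Fazlyab, R. Vidal. Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search. arXiv:2207.08350.

[5] R. Wu, Y. Khoo, W. Wang. Inlier recovery for robust registration via Gram-matrix overlap. arXiv:2605.14444.

[6] A. Klivans, P. Kothari, R. Meka. Efficient algorithms for outlier-robust regression. COLT, 2018.

[7] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. arXiv:1905.05679.

[8] P. Raghavendra, M. Yau. List decodable learning via sum of squares. arXiv:1905.04660.

[9] A. Bakshi, P. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. arXiv:2002.05139.

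[10] M. Ivkov, P. Kothari. List-decodable covariance estimation. arXiv:2206.10942.

[11] A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani, A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.

[12] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

[13] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.

[14] S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.

[15] D. Steurer, S. Tiegel. SoS degree reduction with applications to clustering and robust moment estimation. SODA, 2021.

[16] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

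[17] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

[18] F. Carlson. Une inégalité. *Arkiv för Matematik, Astronomi och Fysik* 25B, 1934.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434, 2012.

## A Proof of Theorem 6: Certificates for Every Anti-Concentrated Law

We first prove a deterministic statement. Put $\bar A_i=A_i/\max\{1,\|A_i\|\}$ and

$$Q(s)=\sup_{\|v\|=1}\frac1m\,\#\{i\in\mathcal I:\|\bar A_i^{\mathsf T}v\|\le s\}.$$

The function $Q$ involves only actual vectors $v$.

**Lemma A1.** Given $\mu\in(0,1)$ and $s_1,\dots,s_d\in(0,1]$, define

$$t_1=\frac{\mu}{2d},\qquad \tau_k=\tfrac12t_1t_k^{2k},\qquad t_{k+1}=(s_k\tau_k/2)^2\qquad(k=1,\dots,d).$$

If $Q(s_k)<\tau_k$ for every $k$, then the family is $(\mu,\sigma)$-anti-concentrated at order two with $\sigma=\sqrt{t_{d+1}}$.

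*Proof.* The sequence $t_k$ is decreasing. Suppose that some $\tilde{\mathbb E}$ violates (7). Then $F\ge X>0$. With the convention $\omega_0=1$, define

$$W_{ij}=\tilde{\mathbb E}[\omega_i\omega_jvv^{\mathsf T}]/F\qquad(i,j\in\mathcal I\cup\{0\}).$$

The block matrix $(W_{ij})$ is positive semidefinite. Hence $W_{ij}=\Psi_i^{\mathsf T}\Psi_j$ for some matrices $\Psi_i$ with $(m+1)d$ rows and $d$ columns. By Definition 1 and Fact 2,

$$W_{ij}=W_{ji},\qquad W_{0i}=W_{ii}\preceq W_{00},\qquad \operatorname{tr}W_{00}=1.$$

In particular, $\|\Psi_i\|\le1$.

**Step 1: many diagonal blocks have a spectral gap at the same place.** The numbers $\operatorname{tr}W_{ii}-\sigma^{-2}\|\Psi_iA_i\|_F^2$, for $i\in\mathcal I$, are at most one and have average greater than $\mu$. So at least $\mu m/2$ of them exceed $\mu/2$. Order eigenvalues decreasingly. Each of these indices satisfies

$$\lambda_1(W_{ii})\ge t_1,\qquad \|\Psi_i\bar A_i\|\le\sigma.$$

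Assign to each such $i$ the largest $k\le d$ with $\lambda_k(W_{ii})\ge t_k$. Some value $k$ is assigned to a set $\mathcal J$ of at least $t_1m$ indices. Fix this $k$.

For $i\in\mathcal J$, let the columns of $U_i\in\mathbb R^{d\times k}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $W_{ii}$. These eigenvalues are at least $t_k$. By maximality of $k$,

$$\|\Psi_i(I-U_iU_i^{\mathsf T})\|\le\sqrt{t_{k+1}}.\tag{A1}$$

When $k=d$, the left side is zero.

**Step 2: one index is correlated with many others in all $k$ directions.** Let $\wedge^kP$ denote the matrix of $k\times k$ minors of a matrix $P$. This operation commutes with transposition and, by the Cauchy–Binet formula, with products.

Put $H=\wedge^k\Psi_0$. Let $\Xi$ be the matrix with columns $\xi_i=\wedge^k(\Psi_iU_i)$, $i\in\mathcal J$. Its Gram matrix $G=\Xi^{\mathsf T}\Xi$ has entries

$$G_{ij}=\det(U_i^{\mathsf T}W_{ij}U_j),\qquad |G_{ij}|\le1.$$

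We have

$$\|H\|_F^2=\operatorname{tr}(\wedge^kW_{00})\le(\operatorname{tr}W_{00})^k=1.$$

Since $\Psi_0^{\mathsf T}\Psi_i=W_{ii}$, we also have

$$\|H^{\mathsf T}\xi_i\|^2=\det(U_i^{\mathsf T}W_{ii}^2U_i)\ge t_k^{2k}.$$

Therefore

$$2\tau_km\le|\mathcal J|\,t_k^{2k}\le\|H^{\mathsf T}\Xi\|_F^2\le\|H\|_F^2\,\|G\|\le\max_{i\in\mathcal J}\sum_{j\in\mathcal J}|G_{ij}|.$$

Fix an index $i$ attaining the maximum. The entries with $|G_{ij}|<\tau_k$ contribute at most $\tau_km$ to its row sum. Hence at least $\tau_km$ indices $j\in\mathcal J$ satisfy $|G_{ij}|\ge\tau_k$.

**Step 3: these indices nearly annihilate one actual vector.** Let $e$ be the first coordinate vector of $\mathbb R^k$, and put $v^\star=U_ie$. This is a unit vector that does not depend on $j$.

Take any $j$ with $|G_{ij}|\ge\tau_k$, and let $P=U_i^{\mathsf T}W_{ij}U_j$. The singular values of $P$ are at most one and their product is at least $\tau_k$. Hence $\|P^{-1}\|\le1/\tau_k$. Put

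$$h=U_jP^{-1}e,\qquad v'=W_{ij}h.$$

Then $\|h\|\le1/\tau_k$ and $U_i^{\mathsf T}v'=e$. By (A1),

$$\|v'-v^\star\|=\|(I-U_iU_i^{\mathsf T})\Psi_i^{\mathsf T}\Psi_jh\|\le\sqrt{t_{k+1}}/\tau_k=s_k/2.$$

Because $W_{ij}=W_{ji}$, we can also write $v'=\Psi_j^{\mathsf T}\Psi_ih$. Thus

$$\|\bar A_j^{\mathsf T}v'\|\le\|\Psi_j\bar A_j\|\,\|\Psi_ih\|\le\sigma/\tau_k\le s_k/2.$$

Since $\|\bar A_j\|\le1$, it follows that $\|\bar A_j^{\mathsf T}v^\star\|\le s_k$. This holds for at least $\tau_km$ indices $j$, contradicting $Q(s_k)<\tau_k$. ∎

*Proof of Theorem 6.* Let $\phi(s)=\sup_{\|v\|=1}\mathbb P(\|\bar A^{\mathsf T}v\|\le s)$. We claim that $\phi(s)\to0$ as $s\to0$.

Otherwise, there are $\delta>0$, numbers $s^{(l)}\to0$ and unit vectors $v_l\to v$ with $\mathbb P(\|\bar A^{\mathsf T}v_l\|\le s^{(l)})\ge\delta$. Then $\mathbb P(\|\bar A^{\mathsf T}v\|\le s^{(l)}+\|v_l-v\|)\ge\delta$ for all $l$. Letting $l\to\infty$ gives $\mathbb P(A^{\mathsf T}v=0)\ge\delta$, contradicting (6).

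The number $\tau_k$ depends only on $\mu$, $d$ and $s_1,\dots,s_{k-1}$. We can therefore choose $s_1,\dots,s_d$ successively so that $\phi(2s_k)<\tau_k/2$.

Take an $s_k$-net of the unit sphere with at most $(3/s_k)^d$ points. If $\|\bar A_i^{\mathsf T}v\|\le s_k$, then $\|\bar A_i^{\mathsf T}v'\|\le2s_k$ for a net point $v'$ nearest to $v$. Hoeffding's inequality and a union bound give

$$\mathbb P\big(Q(s_k)\ge\tau_k\big)\le(3/s_k)^de^{-m\tau_k^2/2}.$$

Sum over $k\le d$ and apply Lemma A1. ∎

## B Proof of Theorem 7: Certificates from Polynomially Many Measurements

Let $h(a)\in\mathbb R^N$ list the orthonormal Hermite polynomials on $\mathbb R^p$ of degree at most $K$. The certificate needs only one eigenvalue bound.

**Lemma B1.** Assume (3) and $K\ge2$. If $\frac1m\sum_{i\in\mathcal I}h(a_i)h(a_i)^{\mathsf T}\preceq BI_N$, then for every $\sigma\in(0,1]$ the family is $\big(B(5/\sqrt K+12\sigma),\ \sigma\big)$-anti-concentrated at order two.

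*Proof.* Put $u=\frac1m\sum_{i\in\mathcal I}\omega_i$ and $Y=\tilde{\mathbb E}[u^2\|v\|^2]$. We will show that

$$Y\le B\big(5X/\sqrt K+10\sqrt{XZ}+2Z\big).\tag{B1}$$

This suffices. If $Z\ge\sigma^2X$, then (7) is immediate. Otherwise $X>0$, and Cauchy–Schwarz together with (B1) gives $X^2\le FY\le FB(5/\sqrt K+12\sigma)X$. Dividing by $X$ gives (7).

**Step 1: reduction to one measurement coordinate.** A coordinate of $\mathcal A(a)^{\mathsf T}v$ has the form $\ell^{\mathsf T}a+\ell_0$, where $\ell\in\mathbb R^p$ and $\ell_0\in\mathbb R$ are linear in $v$. By (3), the quantities $\|\ell\|^2+\ell_0^2$ sum to $\|v\|^2$ over the coordinates.

Define $X',Y',Z'$ like $X,Y,Z$, replacing $\|v\|^2$ by $\|\ell\|^2+\ell_0^2$ and $\|A_i^{\mathsf T}v\|^2$ by $(\ell^{\mathsf T}a_i+\ell_0)^2$. It is enough to prove (B1) for $X',Y',Z'$. Summing over coordinates and applying Cauchy–Schwarz then gives (B1).

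**Step 2: a three-term recurrence.** Equip polynomials in $a$ with the Gaussian inner product, and let $\mathcal H_k$ be the span of the Hermite polynomials of degree $k$. Put $D=\sum_r\ell_r\partial_r$. Its adjoint is $D^*=\ell^{\mathsf T}a-D$. We use the following standard facts:

- $D$ maps $\mathcal H_k$ to $\mathcal H_{k-1}$, and $D^*$ maps $\mathcal H_k$ to $\mathcal H_{k+1}$.
- $\|D^*f\|^2=\|Df\|^2+\|\ell\|^2\|f\|^2$.
- $\sum_r\|\partial_rf\|^2=k\|f\|^2$ for $f\in\mathcal H_k$.

Define $f_k,e_k\in\mathcal H_k$ by requiring, for all $P\in\mathcal H_k$,

$$\langle f_k,P\rangle=\frac1m\sum_{i\in\mathcal I}\omega_iP(a_i),\qquad \langle e_k,P\rangle=\frac1m\sum_{i\in\mathcal I}\omega_i(\ell^{\mathsf T}a_i+\ell_0)P(a_i).$$

Thus $f_0=u$. Set $f_{-1}=0$. Multiplication by $\ell^{\mathsf T}a+\ell_0$ equals $D+D^*+\ell_0$, so

$$e_k=Df_{k+1}+\ell_0f_k+D^*f_{k-1}.\tag{B2}$$

For every $k$, the Hermite coefficients of each term in (B2) are bilinear in $(\omega,v)$. They therefore lie in $V$. This is why the degree of the proof does not grow with $K$.

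Put

$$b_k=\tilde{\mathbb E}\big[\|\ell\|^2\|f_k\|^2\big]\ge0,\qquad \varepsilon_k=\tilde{\mathbb E}\|e_k\|^2\ge0,\qquad S_k=\sum_{j=0}^kb_j.$$

Lagrange's identity reads

$$k\|\ell\|^2\|f_k\|^2-\|Df_k\|^2=\sum_{r<s}\|\ell_r\partial_sf_k-\ell_s\partial_rf_k\|^2.$$

The right side is a sum of squares of elements of $V$. Hence

$$\tilde{\mathbb E}\|Df_k\|^2\le kb_k,\qquad \tilde{\mathbb E}\|D^*f_k\|^2\le(k+1)b_k.\tag{B3}$$

By hypothesis, the quadratic form $\frac Bm\sum_i\xi_i^2-\|\frac1m\sum_i\xi_ih(a_i)\|^2$ is positive semidefinite, so it is a sum of squares of linear forms in $\xi$. Substitute $\xi_i=\omega_i\ell_r$ and sum over $r$. Then substitute $\xi_i=\omega_i(\ell^{\mathsf T}a_i+\ell_0)$. This gives

$$S_K\le BX',\qquad \sum_{k=0}^K\varepsilon_k\le BZ'.\tag{B4}$$

**Step 3: a telescoping identity.** Let $\Theta_j=\|Df_{j+1}\|^2-\langle D^*f_j,Df_{j+2}\rangle$, so that $\Theta_{-1}=0$. Expanding with (B2), the terms containing $\ell_0$ cancel, and we obtain

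$$\langle D^*f_j,e_{j+1}\rangle-\langle e_j,Df_{j+1}\rangle=\|\ell\|^2\|f_j\|^2-\Theta_j+\Theta_{j-1}.$$

Sum over $0\le j\le k$ and apply $\tilde{\mathbb E}$. By (B3) and Cauchy–Schwarz,

$$S_k\le\frac{k+1}2b_k+(k+1)b_{k+1}+\frac{k+2}2b_{k+2}+\Delta_k,\tag{B5}$$

where

$$\Delta_k=\sum_{j=0}^k\sqrt{j+1}\,\delta_j,\qquad \delta_j=\sqrt{b_j\varepsilon_{j+1}}+\sqrt{b_{j+1}\varepsilon_j}.$$

**Step 4: up to the error terms, $S_k$ grows like $\sqrt k$.** For $k\ge1$ put $\bar S_k=(S_{k-1}+2S_k+S_{k+1})/4$. Then

$$\bar S_k\le S_k+\tfrac14b_{k+1},\qquad \bar S_{k+1}-\bar S_k=\tfrac14(b_k+2b_{k+1}+b_{k+2}).$$

So (B5) implies $\bar S_k\le2(k+2)(\bar S_{k+1}-\bar S_k)+\Delta_k$. Since $1+\frac1{2(k+2)}\ge\sqrt{\frac{k+3}{k+2}}$, rearranging gives

$$\frac{\bar S_k}{\sqrt{k+2}}\le\frac{\bar S_{k+1}}{\sqrt{k+3}}+\frac{\Delta_k}{2(k+2)^{3/2}}.$$

Sum over $1\le k\le K-2$, using $\bar S_{K-1}\le S_K$ and $\sum_{k\ge j}\frac12(k+2)^{-3/2}\le(j+1)^{-1/2}$. With (B4) and Cauchy–Schwarz, we get

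$$\frac{\bar S_1}{\sqrt3}\le\frac{S_K}{\sqrt K}+\sum_{j=0}^{K-2}\delta_j\le B\Big(\frac{X'}{\sqrt K}+2\sqrt{X'Z'}\Big).\tag{B6}$$

**Step 5: the constant term.** By (B2), $\ell_0u=e_0-Df_1$. Hence $\tilde{\mathbb E}[\ell_0^2u^2]\le2\varepsilon_0+2b_1$. Since $\bar S_1=b_0+\frac34b_1+\frac14b_2$,

$$Y'\le b_0+2b_1+2\varepsilon_0\le\tfrac83\bar S_1+2BZ'.$$

Now (B6) and $8\sqrt3/3<5$ prove (B1) for $X',Y',Z'$. ∎

*Proof of Theorem 7.* We use the matrix Chernoff bound [19] in the following form. Consider independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose expectations sum to at most $\lambda I$. Their sum has norm at least $2\lambda$ with probability at most $Ne^{-\lambda/(3R)}$.

The density assumption gives $\mathbb E[h(a_i)h(a_i)^{\mathsf T}]\preceq\Lambda I_N$. Call $i$ *good* if $\|h(a_i)\|^2\le R:=8\Lambda N/\mu$. By Markov's inequality, each index is bad with probability at most $\mu/8$. By the scalar Chernoff bound, at most $\mu m/4$ indices are bad, except with probability $e^{-\mu m/24}\le\zeta/2$.

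By the matrix bound, $\sum_{i\text{ good}}h(a_i)h(a_i)^{\mathsf T}\preceq2\Lambda mI_N$, except with probability $Ne^{-\mu m/(24N)}\le\zeta/2$.

On these two events, at least $3m/4$ indices are good, and the good subfamily satisfies Lemma B1 with $B=3\Lambda$. For $\sigma=\mu/(144\Lambda)$,

$$3\Lambda\big(5/\sqrt K+12\sigma\big)\le3\mu/4.$$

Each bad index contributes at most $F/m$ to $X$. Hence the full family satisfies (7). ∎

## C Proofs of Proposition 11 and Theorem 12: Contracts for List Decoding

Throughout this appendix, $v=x-x^\circ$ and $\bar u=\frac1m\sum_{i\in\mathcal I}w_i$.

**Lemma C1 (after [7, 8]).** Consider a convex set of sparse pseudo-expectations that satisfy (5) with $k=m$. Suppose it contains evaluation at $(\mathbf 1_{\mathcal I},x^\circ)$. Any minimizer of $\|w\|^2$ over this set satisfies

$$\bar u\ge\alpha,\qquad \sum_{i\in\mathcal I:\,w_i>0}\frac{w_i}{m\bar u}\,\|\hat x_i-x^\circ\|^2\le\frac X{\bar u}.$$

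*Proof.* First-order optimality gives $w^{\mathsf T}(\mathbf 1_{\mathcal I}-w)\ge0$. Hence $m\bar u\ge\|w\|^2\ge m^2/n=\alpha m$. By Cauchy–Schwarz, $\|\tilde{\mathbb E}[\omega_iv]\|^2\le w_i\tilde{\mathbb E}[\omega_i\|v\|^2]$. Divide by $w_i$ and sum over the inliers. ∎

*Proof of Proposition 11.* By (4) and (9), $F\le4M_x^2$ and $Z\le4\bar c^2$. By (7), the weighted mean in Lemma C1 is at most $4(\mu M_x^2+\bar c^2/\sigma^2)/\alpha$. One draw lands in $\mathcal I$ with probability $\bar u\ge\alpha$. Conditionally on this, Markov's inequality gives the claimed bound with probability at least $1/2$. The draws are independent. ∎

*Proof of Theorem 12.* Since $1-1/s\le s/4$ for $s>0$, we have $\nu\le(L+1)\alpha/(4L)\le\alpha/2$. By (9) and (11), every element of every set $\mathcal P(z,M)$ satisfies $Z\le4\bar c^2\bar u$. So (7) becomes

$$X\le\mu F+\rho^2\bar u.\tag{C1}$$

We show by induction that $|\mathcal L|\le L$ and that some element of $\mathcal L$ is within $M$ of $x^\circ$. This holds initially.

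**Refinement.** Let $z\in\mathcal L$ satisfy $\|z-x^\circ\|\le M$. Then $\mathcal P(z,M)$ contains evaluation at $(\mathbf 1_{\mathcal I},x^\circ)$, and all its elements have $F\le4M^2$. By Lemma C1 and (C1), some $z^\star\in\mathcal C$ satisfies

$$\|z^\star-x^\circ\|\le\sqrt{4\mu M^2/\alpha+\rho^2}\le0.3M+\rho=M'.$$

Here we used $\mu/\alpha\le1/50$.

**Pruning.** The weights $\lambda_i$ stay in $[0,1]$. Each pass of the loop decreases their sum by more than $n/(L+1)$, so there are at most $L$ passes.

Evaluation at $(\mathbf 1_{\mathcal I},x^\circ)$ lies in $\mathcal P(z^\star,M')$. Hence $\sum_{i\in\mathcal I}\lambda_i\le n/(L+1)$ when the loop stops. The inliers have then lost total weight at least $m-n/(L+1)=L\nu m$. Some pass therefore removed inlier weight at least $\nu m$, and its pseudo-expectation has $\bar u\ge\nu$.

Let $z$ be the center added in that pass, and put $\Delta=\|z-x^\circ\|$. By (11), $\sqrt F\le\Delta+M'$. Apply the triangle inequality to $\omega_i(z-x^\circ)=\omega_iv-\omega_i(x-z)$, stacked over $i\in\mathcal I$. With (11) and (C1), this gives

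$$\Delta\sqrt{\bar u}\le\sqrt X+M'\sqrt{\bar u}\le\sqrt\mu\,(\Delta+M')+(\rho+M')\sqrt{\bar u}.$$

Since $\sqrt{\mu/\bar u}\le1/5$, we conclude that

$$\Delta\le1.5M'+1.25\rho=0.45M+2.75\rho\le M/2+3\rho.$$

This completes the induction. After $T$ rounds, $M\le2^{-T}M_x+6\rho$, which is the claimed bound.

Each round uses at most $L$ programs for refinement and produces at most $Ln$ candidates. Pruning scans the candidates at most $L+1$ times, maximizing a linear function for each. The total is $O(TL^2n)$ programs. ∎

## D Proofs of Theorem 3 and Proposition 4: Main Result and Sharpness

*Proof of Theorem 3.* For (i), apply Theorem 6 with $\mu=(2-1/\alpha)/2$, and then Theorem 9. For (ii), take $L=\lfloor1/\alpha\rfloor$ and apply Theorem 6 with $\mu=\nu/25$. Run Algorithm 2 with the resulting $\sigma$ and use Theorem 12. The two events concern only the inlier matrices, so the conclusions hold uniformly over the rest of the instance. A union bound and a sufficiently large $C$ finish the proof. ∎

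*Proof of Proposition 4.* (a) Suppose $\mathbb P(A^{\mathsf T}v=0)=\delta>0$ for a unit vector $v$, and take a rational $\alpha$ with $1/2<\alpha<1/(2-\delta)$. Given $A_1,\dots,A_m$, include the measurement $(0,A_i)$ for every $i$. Also include $(A_i^{\mathsf T}v,A_i)$ whenever $A_i^{\mathsf T}v\ne0$. With probability tending to one, this uses at most $n$ measurements. Pad the set to size $n$.

The result is a noiseless instance for both $x^\circ=0$ and $x^\circ=v$, with the same inlier matrices. Any estimate has error at least $1/2$ for one of them.

(b) Choose $\lfloor1/\alpha\rfloor$ distinct points of $\mathbb X$. For each, include $m$ noiseless measurements with matrices $A_1,\dots,A_m$, and pad to size $n$. Each point is a valid ground truth. A shorter list misses one of them by at least half their minimum distance.

(c) Measurements with $y_i=0$ are consistent with every ground truth on a segment of length $2\bar c$ centered at the origin. Such a segment cannot be covered by $L$ balls of radius less than $\bar c/L$. ∎
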